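# Policy Finetuning Near the Expert: Beating Both Offline and Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In policy finetuning, a learner interacts with an MDP and also knows a reference policy $\mu$ that covers an optimal policy with concentrability $C^\star$. Xie et al. (2021) showed that for $C^\star\ge2$, combining these two resources gives no minimax advantage over using the better one alone. We show that the opposite holds when the reference policy is close to an expert. With $S$ states, $A$ actions and horizon $H$, the minimax number of episodes for finding an $\varepsilon$-optimal policy is
$$\widetilde\Theta\big(H^3S\min\{(C^\star-1)^2,\,C^\star,\,A\}/\varepsilon^2\big)$$
for every $C^\star>1$ and all small $\varepsilon$. For $C^\star\le 2$, offline reduction needs $\Omega(H^3S(C^\star-1)/\varepsilon^2)$ episodes and purely online learning needs $\Omega(H^3SA/\varepsilon^2)$. Finetuning therefore beats both by an unbounded factor.

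The reason is that errors multiply. On state spaces of any size, finetuning attains suboptimality proportional to $C^\star-1$ times the error of online policy evaluation. We also find a phase transition: up to polynomial factors in its location, the optimal horizon dependence changes from $H^5$ to $H^3$ as $\varepsilon$ falls below $(C^\star-1)^{3/2}$.

## 1 Introduction

Reinforcement learning (RL) agents are often trained in two stages. A policy is first cloned from mostly good demonstrations, and interaction is then used to repair its remaining mistakes. One expects the two stages to reinforce each other.

Xie, Jiang, Wang, Xiong and Bai [1] formalized the second stage as *policy finetuning* and reached a different conclusion. They compared two baselines. *Offline reduction* collects all of its data with $\mu$ and uses $\widetilde O(H^3SC^\star/\varepsilon^2)$ episodes. *Purely online RL* ignores $\mu$ and uses $\widetilde O(H^3SA/\varepsilon^2)$. They proved that no algorithm improves on the better of the two. Later positive results on hybrid RL accordingly weaken the coverage assumption, or seek instance-dependent or computational gains.

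That lower bound assumes $C^\star\ge2$. A reference policy has coefficient $C^\star$ exactly when it is the behavior clone of a population in which a $1/C^\star$ fraction of episodes comes from the expert (Section 2.1). The bound thus leaves out the case in which most demonstrations are good, and we ask:

> *When the reference policy is nearly an expert, can finetuning do what neither offline nor online RL can?*

It can. Writing $\kappa=C^\star-1$, our contributions are as follows.

- **Errors multiply (Section 3).** Policy evaluation with root mean squared error $\varepsilon_0$ yields a policy with suboptimality $4H\kappa\varepsilon_0$, whatever the size of the state space. In tabular MDPs, $O(n)$ episodes give suboptimality $\widetilde O(\kappa\sqrt{H^5S/n})$, after a burn-in that does not depend on $\kappa$.

- **A sharp algorithm (Section 4).** For small $\varepsilon$, a new algorithm uses $\widetilde O(H^3S\kappa^2/\varepsilon^2)$ episodes. It does not need to know $C^\star$, and its leading term has no polynomial dependence on $A$.

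- **Matching lower bounds (Section 5).** Each of these two rates is optimal in its own range of $\varepsilon$. Offline reduction needs $\Omega(H^3S\kappa/\varepsilon^2)$ episodes even when $\mu$ is known exactly. Together with [1], this determines the small-$\varepsilon$ minimax complexity of policy finetuning for every $C^\star$.

### 1.1 Related work

**Offline RL and imitation learning.** For $C^\star\ge2$, the offline rate is settled up to logarithms in [1, 3]. Rashidinejad et al. [2] introduced the near-expert regime. They proved offline lower bounds on suboptimality that scale as $\sqrt{\kappa/n}$, and matched them in contextual bandits. Our rate scales as $\kappa/\sqrt n$, so it is out of reach offline. Behavior cloning from $N$ perfect demonstrations has error of order $H^2S/N$ [4]. Sriraman et al. [5] show a benefit of interaction in a different problem, imitation of an expert with noisy actions.

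**Bridging online and offline RL.** Hybrid algorithms have been shown to offer computational gains [6], instance-dependent gains [7], and gains under partial coverage [1, 8, 9]. To our knowledge, no earlier finetuning guarantee has a leading term that vanishes quadratically as $C^\star\to1$.

The closest technique is that of Narang et al. [10]. They estimate differences between policies, and observe that exploration can oversample the rare states on which policies disagree. Their learner is not given a near-expert policy and must certify its answer. Their bound contains the cost of estimating one policy's visitation distribution, as well as an additive term of worst-case order $\varepsilon^{-5/3}$.

**Tools.** We use policy search by dynamic programming (PSDP) [11], the performance difference lemma [12], $\chi^2$ regularization [13] and reward-free exploration [14]. Log-barrier designs go back to Kiefer and Wolfowitz [15] and were used for tabular exploration in [16]. We also borrow pessimism relative to a baseline [17], reference value functions [18, 1], and the removal of rare transitions to obtain multiplicative accuracy [19, 20].

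## 2 Preliminaries

**Markov decision processes.** We consider an episodic MDP $M$ with horizon $H$, at most $S$ states per step, and action set $[A]$. We absorb the step into the state, writing $x=(h,s)$ and $z=(x,a)$. The initial state $x_1$ is fixed, the rewards $r(z)\in[0,1]$ are known, and the kernel $P(x'|z)$ is unknown. Step $H$ leads to a terminal state of value zero.

**Policies and flows.** Policies may depend on the history within an episode. We write $J(\pi)$ for the expected return and $J^\star$ for its maximum. The probabilities of visiting $x$ and $z$ are $d^\pi(x)$ and $d^\pi(z)$. The functions $Q^\pi,Q^\star,V^\star$ are as usual.

A *flow* of a possibly substochastic kernel $P'$ is a vector $y\ge0$ on state-action pairs satisfying
$$y(x_1)=1,\qquad y(x')=\sum_z y(z)P'(x'|z)\quad(x'\neq x_1),$$
where $y(x)=\sum_a y(x,a)$. Flows are exactly the visitation measures under $P'$. The flow $y$ is generated by the Markov policy $y(x,a)/y(x)$.

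**Miscellaneous.** Let $\langle u,v\rangle=\sum_z u(z)v(z)$ and $N_+=\max\{N,1\}$, and set $0/0=0$. For a budget $n$ and failure probability $\delta$, let $\iota=2\log(10HSAn/\delta)$. The letter $L$ denotes a quantity at most $c(HSA\iota)^c$ for an absolute constant $c$. It may change from line to line and never depends on $\kappa$.

### 2.1 Policy finetuning

The learner knows a Markov policy $\mu$, may play episodes with any policies, and outputs a policy $\hat\pi$. We use the assumption of [1, 2].

**Assumption A (Single-policy concentrability).** Some deterministic Markov optimal policy $\pi_\star$ satisfies $d^{\pi_\star}(z)\le C^\star d^\mu(z)$ for all $z$, where $C^\star=1+\kappa>1$.

Write $d^\star=d^{\pi_\star}$, $a^\star=\pi_\star(x)$ and $p(x)=\mu(a^\star|x)$. After changing $\pi_\star$ on states it never visits, we may assume that it is greedy for $Q^\star$ everywhere.

Let $\mathcal B_x$ consist of $\mu(\cdot|x)$ and, for each $a$ with $0<\mu(a|x)<1$, the distribution $\mu(\cdot|x)$ conditioned on not playing $a$. Let $\Pi_\mu$ be the set of Markov policies with $\pi(\cdot|x)\in\operatorname{conv}\mathcal B_x$ for all $x$.

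**Lemma 1 (Residual policy).** There is a policy $\rho\in\Pi_\mu$ such that
$$C^\star d^\mu=d^\star+\kappa\,d^\rho. \tag{1}$$
For every $x$ and every $a\ne a^\star$,
$$d^\star(x)\,\mu(a|x)\le\kappa\,p(x)\,d^\rho(x,a),\qquad d^\star(x)\,(1-p(x))\le\kappa\,p(x)\,d^\rho(x). \tag{2}$$

*Proof.* The vector $(C^\star d^\mu-d^\star)/\kappa$ is nonnegative and is an affine combination of flows, so it is a flow. Let $\rho$ generate it, with $\rho=\mu$ where it vanishes.

We have $\kappa d^\rho(x,a)\le C^\star d^\mu(x)\mu(a|x)$, with equality for $a\neq a^\star$. Hence $\rho\in\Pi_\mu$. Multiplying $d^\star(x)\le C^\star d^\mu(x)p(x)$ by $\mu(a|x)$ gives the first inequality in (2). Summing over $a\ne a^\star$ gives the second. ∎

Conversely, suppose a $1/C^\star$ fraction of a population of episodes comes from $\pi_\star$ and the rest comes from arbitrary policies. Then its exact Markov clone satisfies Assumption A. By (1), $J^\star-J(\mu)\le H\kappa$, so only $\varepsilon<H\kappa$ is of interest.

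## 3 Finetuning multiplies errors

Lemma 1 locates the mistakes of $\mu$. If the most likely action of $\mu$ at $x$ is not $a^\star$, then $p(x)\le1/2$, and so $d^\star(x)\le\kappa d^\rho(x)$. Such states carry weight at most $\kappa$ per step for the expert. Yet a single policy visits all of them at least $1/\kappa$ times as often as the expert does. An exploring learner can therefore study them at full sampling rate, while its errors there are discounted by $\kappa$. The difficulty is to avoid spoiling $\mu$ everywhere else.

**Warm-up: general state spaces.** Fix $\beta>0$. For $h=H,\dots,1$, obtain an estimate $\hat Q$ of $Q^{\hat\pi}$ at step $h$. This target depends only on the part of $\hat\pi$ already built. At every state of step $h$, set
$$\hat\pi(\cdot|x)\in\arg\max_{\alpha\in\Delta([A])}\ \sum_a\alpha(a)\hat Q(x,a)-\beta\,\chi^2\big(\alpha\,\|\,\mu(\cdot|x)\big). \tag{3}$$

**Theorem 1 (Product rule).** Let the state space be finite or countable, and let Assumption A hold. Suppose $\mathbb E_\pi[(\hat Q-Q^{\hat\pi})^2(x_h,a_h)]\le\varepsilon_0^2$ for all $h$ and all Markov $\pi$. Then (3) with $\beta=\varepsilon_0$ satisfies
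$$J^\star-J(\hat\pi)\le4H\,(C^\star-1)\,\varepsilon_0 .$$

The proof is in Appendix B. As an example, suppose a finite class $\mathcal F$ of $[0,H]$-valued functions contains every $Q^\pi$. Suppose also that exploration supplies a policy $\nu$ with $d^\pi\le Bd^\nu$ for all $\pi$. Least squares on $n/H$ fresh rollouts per step gives $\varepsilon_0^2=O(BH^3\log(H|\mathcal F|/\delta)/n)$. The resulting sample complexity is $O(H+\kappa^2BH^5\log(H|\mathcal F|/\delta)/\varepsilon^2)$.

**Tabular MDPs.** Here we carry out the exploration as well, and remove $A$ from the leading term. Both of our tabular algorithms start from a crude model that underestimates every transition probability. Let $\Lambda=c_0H^5S^3A\iota^3$ for a large absolute constant $c_0$.

> **Algorithm 1: Explore.**
>
> 1. Run the reward-free algorithm of [14] at significance level $\Lambda/n$ (Lemma A.2), obtaining a mixture policy $\nu_0$. If $n<\Lambda$, take any $\nu_0$.
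> 2. Play $\nu_0$ for $n$ episodes and record the counts $N(x)$, $N(z)$ and $N(z,x')$.
> 3. Set $\tilde P(x'|z)=(\sqrt{N(z,x')}-\sqrt\iota)^2/N(z)$ if $N(z,x')\ge25H^2\iota$, and $\tilde P(x'|z)=0$ otherwise. At step $H$, keep the known terminal transition.

Write $\tilde d^\pi$ for the flow of $\pi$ under the substochastic kernel $\tilde P$. The next algorithm is optimistic about the reference policy's most likely action and pessimistic about all others.

> **Algorithm 2: Mode-PSDP.** Input: a Markov policy $\hat\mu$, with most likely action $m(x)$.
>
> 1. Run Explore. Let $\nu_1$ maximize $\sum_x\log\tilde d^{\nu}(x)$ over Markov policies $\nu$, where the sum is over states reachable under $\tilde P$.
> 2. For $h=H,\dots,1$:
>    - Play $\lceil n/H\rceil$ episodes using $\nu_1$ before step $h$, $\hat\mu$ at step $h$, and $\hat\pi$ afterwards.
>    - For each pair $z$ of step $h$, let $N'(z)$ be its count and $\hat Q(z)$ its average return-to-go (zero if unvisited). Set $b(z)=H\sqrt{\iota/N'_+(z)}$.
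>    - Give $m(x)$ the index $\hat Q+b$ and every other action the index $\hat Q-b$. Let $\hat\pi(x)$ be an action of largest index.

**Theorem 2 (Finetuning with a $\kappa$-free burn-in).** Under Assumption A, Mode-PSDP uses $O(n+H)$ episodes. Each of the following holds with probability at least $1-\delta$.

(a) If $\hat\mu=\mu$, then
$$J^\star-J(\hat\pi)\le\kappa\Big(96\,\iota\sqrt{H^5S/n}+L/n\Big).$$

(b) Suppose $\mu$ is unknown, and $\hat\mu$ is given by the empirical action frequencies in $N_{\rm off}$ independent episodes of $\mu$ (arbitrary at unvisited states). Then the same bound holds with the additional term $100\,C^\star H^2S\iota/N_{\rm off}$.

The proof is in Appendix C. By (a), the worst-case error $H\kappa$ of $\mu$ can be reduced by any given factor with a number of episodes *independent of $\kappa$*. This is so even when $n\kappa H\ll1$, in which case executing $\mu$ would probably never show a single mistake.

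Part (b) covers hybrid RL with a finite dataset. After finetuning, the error due to having finitely many contaminated demonstrations is of the same order, up to logarithms, as the error of cloning perfect ones [4].

## 4 Sharp finetuning via centered pessimism

Mode-PSDP pays for each step separately. Removing the extra $H^2$ requires the global identity
$$d^\star-d^\mu=\kappa(d^\mu-d^\rho),$$
which follows from (1). We use it through three ingredients.

1. **Centering.** Ordinary pessimism penalizes the uncertainty in the value of a flow $y$. We penalize only the uncertainty in $y-\tilde d^\mu$. The optimal policy then pays $\kappa$ times the uncertainty of two policies in $\Pi_\mu$.

2. **A design of dimension two per state.** The policy $\rho$ may use all $A$ actions, and the usual log-barrier design pays for each of them. Lemma 2 shows that $\Pi_\mu$ can be covered as if each state had two actions.

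3. **Protection against rare events.** The target error may be far below $1/n$, so events of probability $1/n$ cannot be ignored. We eliminate clearly bad actions, limit how often the policy overrules the mode of $\mu$, and return to the mode after an unfamiliar transition.

**Lemma 2 (Design for $\Pi_\mu$).** Given $\mu$ and a substochastic kernel $\tilde P$, one can compute $\nu_2\in\Pi_\mu$ such that
$$\sum_x\max_a\frac{\tilde d^\pi(x,a)}{\tilde d^{\nu_2}(x,a)}\le2HS\qquad\text{for all }\pi\in\Pi_\mu .$$

> **Algorithm 3: Centered Pessimism.** Input: $\mu$, with most likely action $m(x)$.
>
> 1. Run Explore, and let $\gamma(z)=1-\sum_{x'}\tilde P(x'|z)$. By backward induction compute
> $$\underline Q=r+\tilde P\underline V,\quad \overline Q=r+\tilde P\overline V+(H-h)\gamma,\quad \underline V=\max_a\underline Q,\quad\overline V=\max_a\overline Q .$$
> Call $(x,a)$ *allowed* if $\overline Q(x,a)\ge\underline V(x)$. Set
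> $$\tilde\sigma^2(z)=\min_{u\in[0,H]}\sum_{x'}\tilde P(x'|z)(\overline V(x')-u)^2+H^2\gamma(z).$$
> 2. Play $n$ fresh episodes with each of $\nu_0$ and $\nu_2$. Let $N'$ be the pooled counts and $\hat P$ the empirical kernel (zero on unvisited pairs). Set $\hat g(z)=\overline V(x)-r(z)-\hat P\overline V(z)$.
> 3. For $\alpha$ in $\mathcal B_x$ or a point mass, set
> $$b(x,\alpha)=\sqrt{2\iota\sum_a\frac{\alpha(a)^2\tilde\sigma^2(x,a)}{N'_+(x,a)}}+H\iota\sum_a\frac{\alpha(a)}{N'_+(x,a)} .$$
> Let $\mathcal E$ be the set of vectors $\zeta$ with $|\sum_a\alpha(a)\zeta(x,a)|\le b(x,\alpha)$ for all such $x,\alpha$. Define the norm $\|v\|=\max_{\zeta\in\mathcal E}\langle v,\zeta\rangle$.
> 4. Over $\lambda\ge0$ and flows $y$ of $\tilde P$ supported on allowed pairs, solve the convex program
> $$\min\ \langle y,\hat g\rangle+\|y-\tilde d^\mu\|+\frac\lambda{\sqrt n}\quad\text{s.t.}\quad\sum_{a\ne m(x)}y(x,a)\le\frac{\lambda\Lambda N(x)}n\ \text{ for all }x. \tag{4}$$
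> Call the solution $(\hat y,\hat\lambda)$.
> 5. Output the following policy $\hat\pi$. As long as every transition in the current episode has had $\tilde P>0$, play $\hat y(x,\cdot)/\hat y(x)$. Afterwards, play $m(x)$ if it is allowed, and any allowed action otherwise.

**Theorem 3 (Sharp finetuning).** Let Assumption A hold with $C^\star\le2$. Centered Pessimism uses at most $4n$ episodes, and with probability at least $1-\delta$,
$$J^\star-J(\hat\pi)\le26\,(C^\star-1)\,\iota\sqrt{\frac{H^3S}{n}}+\frac{L}{n^{3/2}} .$$

Both proofs are in Appendix D. The second term is dominated once $n\ge L/\kappa$. The sample complexity is therefore $\widetilde O(H^3S\kappa^2/\varepsilon^2)+L/\kappa$.

## 5 Lower bounds for policy finetuning

Let $\mathcal M_{C^\star}$ be the set of pairs $(M,\mu)$ satisfying Assumption A. An algorithm is *$\varepsilon$-correct* if $\mathbb E[J^\star-J(\hat\pi)]\le\varepsilon$ on all of $\mathcal M_{C^\star}$. It may know $C^\star$. It is *non-adaptive* if it chooses the policies for all its episodes before seeing any data.

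**Theorem 4 (Lower bounds).** There is an absolute constant $c>0$ such that the following holds for $S,H\ge6$, $A\ge2$, $0<\kappa\le1$ and $\varepsilon\le H\kappa/2000$.

(a) Every $\varepsilon$-correct algorithm that uses $n$ episodes has
$$n\ge c\left(\frac{H^3S\kappa^2}{\varepsilon^2}+\min\Big\{\frac{H^5S\kappa^2}{\varepsilon^2},\ \frac S\kappa\Big\}\right).$$

(b) Every $\varepsilon$-correct offline reduction has $n\ge cH^3S\kappa/\varepsilon^2$. If $2^{-\lfloor H/6\rfloor}\le\kappa\le1/32$, the same holds for every $\varepsilon$-correct non-adaptive algorithm.

The proof is in Appendix E. Let $n^\star$ be the least number of episodes used by an $\varepsilon$-correct algorithm.

**Corollary 5 (Minimax complexity).** Let $S,H\ge6$ and $A\ge2$. For $1<C^\star\le2$ and a suitable $L$,
$$n^\star=\begin{cases}\widetilde\Theta(H^5S\kappa^2/\varepsilon^2)&\text{if }H^{5/2}\kappa^{3/2}\le\varepsilon\le\kappa/L,\\[2pt]\widetilde\Theta(H^3S\kappa^2/\varepsilon^2)&\text{if }\varepsilon\le\kappa^{3/2}/L.\end{cases}$$
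For every $C^\star>1$ and all sufficiently small $\varepsilon$,
$$n^\star=\widetilde\Theta\big(H^3S\min\{(C^\star-1)^2,C^\star,A\}/\varepsilon^2\big).$$

*Proof.* For $C^\star\le2$, apply Theorems 2(a) and 3 with $\delta=\varepsilon/(2H)$, and compare with Theorem 4(a). The minimum there equals its first term when $\varepsilon^2\ge H^5\kappa^3$.

For $C^\star\ge2$ we have $(C^\star-1)^2\ge C^\star/2$. The claim is then the known rate $\widetilde\Theta(H^3S\min\{C^\star,A\}/\varepsilon^2)$ from [1, Theorems 2 and 3] and [21]. History-dependent outputs do not help on the hard instances of [1], because the law of the history at their decision states is the same in every instance. ∎

**Neither baseline is optimal.** Every MDP appears in $\mathcal M_{C^\star}$, paired with $\mu=\pi_\star$. An algorithm that ignores $\mu$ therefore needs $\Omega(H^3SA/\varepsilon^2)$ episodes [1]. By Theorem 4(b), an algorithm that uses $\mu$ but does not explore adaptively loses a factor $1/\kappa$. The optimal rate requires both resources.

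**Proof intuition.** The hard instances contain order $HS$ binary decisions. The expert meets them rarely, but the learner can reach them at will. In the first family, the expert meets a decision with total probability of order $\kappa$, which gives the $H^3$ bound.

In the second family, $\rho$ passes through order $H$ decisions in a single episode. Rare transitions bring new expert mass to each of them, so their total weight is of order $H\kappa$. To keep Assumption A valid, these rare transitions must depend on the correct decisions. They stay invisible only for about $S/\kappa$ episodes, which explains the phase transition.

## 6 Conclusion & discussions

The dichotomy between offline reduction and purely online RL is specific to reference policies far from the expert. Near the expert, the error of the reference policy and the error of online learning multiply, and combining the two resources is necessary for optimality.

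Two gaps remain. We have not optimized the polynomial $L$, so the exact rate is open for $\varepsilon>\kappa/L$. It is also open in a window of polynomial width around $\varepsilon=\kappa^{3/2}$, where our bounds differ by at most $\widetilde O(H^2)$. Under function approximation, Theorem 1 gives the quadratic gain but does not determine the best dependence on the other parameters.

## Appendix A. Technical tools

Let $\bar d(x)=\max_\pi d^\pi(x)$. States with $\bar d(x)=0$ are never visited and are omitted from all sums. Put $\omega(x)=1/\sqrt{n\bar d(x)}$. Concatenating policies shows that, for any way of continuing from $x$,
$$\Pr(\text{visit }x'\mid x)\le\bar d(x')/\bar d(x). \tag{5}$$

**Lemma A.1 (Counts).** Let $Y$ be a sum of independent Bernoulli variables, with $\mathbb EY=u$. With probability at least $1-2e^{-\iota}$, we have $|\sqrt Y-\sqrt u|\le\sqrt\iota$, and hence $u\le4\iota Y_+$.

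*Proof.* The Chernoff exponent for either tail at level $y$ is $y\log(y/u)-y+u$. It is at least $(\sqrt y-\sqrt u)^2$, because $\log(y/u)\ge2(1-\sqrt{u/y})$. ∎

**Lemma A.2 ([14, Theorem 3.3]).** Given $\eta,\delta'\in(0,1]$, there is an algorithm that uses $O(H^5S^3A\log^3(HSA/(\eta\delta'))/\eta)$ episodes and returns a mixture policy $\nu_0$ with the following property. With probability at least $1-\delta'$, every $x$ with $\bar d(x)\ge\eta$ has $d^{\nu_0}(x,a)\ge\bar d(x)/(2HSA)$ for all $a$.

We take $\eta=\Lambda/n$ and $\delta'=\delta/2$, which costs at most $n$ episodes. Each of Theorems 2 and 3 uses at most $10HS^2A$ further concentration events, each failing with probability at most $2e^{-\iota}$. All events therefore hold together with probability at least $1-\delta$, and we assume below that they do.

Let $D^\pi=d^\pi-\tilde d^\pi$, and write $D^\star,\tilde d^\star$ when $\pi=\pi_\star$. Let $\phi^\pi(x)$ be the probability, in the true MDP, that the first disagreement of $\pi$ with $\pi_\star$ occurs at $x$. Define
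$$\Phi(\pi)=\sum_x\phi^\pi(x)/\bar d(x).$$

**Lemma A.3 (Guarantees for Explore).** There is $\xi\le L/n$ such that the following hold for all $z=(x,a)$ and all policies $\pi$.

(a) $n\bar d(x)\le\Lambda N_+(z)$. If $x$ is reachable under $\tilde P$, then $N(x)/2\le n\bar d(x)\le\Lambda N(x)$.

(b) $\tilde P\le P$ everywhere, and $P\le e^{1/H}\tilde P$ wherever $\tilde P>0$. Moreover,
$$\gamma(z)^2\le\sum_{x'}\frac{(P-\tilde P)^2}{P}(x'|z)\le L\,\omega(x)^2 .$$

(c) $0\le D^\pi\le\sqrt{\xi d^\pi}$ at every state and every pair. In particular, $d^\pi\le2\tilde d^\pi+\xi$.

(d) $|D^\pi(z)-D^\star(z)|\le\sqrt{\xi\,\bar d(x)\,\Phi(\pi)}$.

*Proof.* (a) The first claim is trivial if $\bar d(x)<\Lambda/n$. Otherwise, Lemmas A.1 and A.2 give $n\bar d(x)\le8HSA\iota N_+(z)$.

The second claim is clear at $x_1$. Any other state reachable under $\tilde P$ has $N(x)\ge25\iota$. Lemma A.1 then gives $\frac45\sqrt{N(x)}\le\sqrt{n\bar d(x)}$, and we also have $N_+(z)\le N(x)$.

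(b) Apply Lemma A.1 to $N(z,x')$ conditionally on $N=N(z)$. For a retained transition,
$$4H\sqrt\iota\le\sqrt{N\tilde P}\le\sqrt{NP}\le\sqrt{N\tilde P}+2\sqrt\iota .$$
Thus $\tilde P\le P\le(1+\frac1{2H})^2\tilde P\le e^{1/H}\tilde P$. For a discarded transition, $\sqrt{N_+P}\le6H\sqrt\iota$. In both cases,
$$(P-\tilde P)^2/P\le4\big(\sqrt P-\sqrt{\tilde P}\big)^2\le144H^2\iota/N_+ .$$
Sum over $x'$ and use (a). The bound on $\gamma$ follows from Cauchy–Schwarz.

(c) Along a true trajectory, let $u_i=1-(\tilde P/P)(x_{i+1}|z_i)\in[0,1]$, and let
$$\ell_h=1-\prod_{i<h}(1-u_i)\le\sum_{i<h}u_i .$$
For $z$ at step $h$ we have $D^\pi(z)=\mathbb E_\pi[\mathbf 1\{z_h=z\}\ell_h]$, and likewise for states. By (b),
$$\mathbb E_\pi\ell_h^2\le H\sum_{x}d^\pi(x)L\omega(x)^2\le H^2SL/n=:\xi .$$
Cauchy–Schwarz gives $D^\pi\le\sqrt{\xi d^\pi}\le(d^\pi+\xi)/2$.

(d) Couple trajectories of $\pi$ and $\pi_\star$ so that they coincide until the first disagreement. The two copies of $\mathbf 1\{z_h=z\}\ell_h$ are equal unless a disagreement occurs by step $h$. By (5), for either trajectory, the probability of such a disagreement together with a visit to $x$ is at most
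$$\sum_{x'}\phi^\pi(x')\,\bar d(x)/\bar d(x')=\bar d(x)\Phi(\pi).$$
By Cauchy–Schwarz, $D^\pi(z)-D^\star(z)$ is therefore a difference of two numbers in $[0,\sqrt{\xi\bar d(x)\Phi(\pi)}\,]$. ∎

Multiplying (c) and (d) by $\omega(x)$ and summing gives
$$\sum_zD^\pi(z)\,\omega(x)\le\frac Ln,\qquad\sum_z|D^\pi(z)-D^\star(z)|\,\omega(x)\le\frac{L\sqrt{\Phi(\pi)}}n. \tag{6}$$

## Appendix B. Proof of Theorem 1

For a Markov policy $\hat\pi$, the performance difference lemma states that
$$J^\star-J(\hat\pi)=\sum_xd^\star(x)\Delta(x),\qquad\Delta(x)=Q^{\hat\pi}(x,a^\star)-\sum_a\hat\pi(a|x)Q^{\hat\pi}(x,a). \tag{7}$$

Let $\zeta=\hat Q-Q^{\hat\pi}$. Fix $x$ with $d^\star(x)>0$, so that $p(x)>0$. Let $v(x)$ be the variance of $\zeta(x,\cdot)$ under $\mu(\cdot|x)$. Let $\hat\chi^2$ be the $\chi^2$-divergence of $\hat\pi(\cdot|x)$ from $\mu(\cdot|x)$. The corresponding divergence for the point mass at $a^\star$ is $\chi_\star^2=1/p(x)-1$.

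For any $\alpha$, Cauchy–Schwarz gives $|\mathbb E_\alpha\zeta-\mathbb E_\mu\zeta|\le\sqrt{\chi^2(\alpha\|\mu)\,v(x)}$. Optimality in (3) therefore yields
$$\Delta(x)\le\beta\chi_\star^2-\beta\hat\chi^2+(\chi_\star+\hat\chi)\sqrt{v(x)}\le2\beta\chi_\star^2+\frac{v(x)}{2\beta}.$$

By (2), $d^\star(x)\chi_\star^2\le\kappa d^\rho(x)$. Also $v(x)\le\sum_{a\ne a^\star}\mu(a|x)(\zeta(x,a)-\zeta(x,a^\star))^2$, so (2) gives
$$d^\star(x)v(x)\le2\kappa\sum_ad^\rho(x,a)\zeta(x,a)^2+2\kappa\,d^\rho(x)p(x)\zeta(x,a^\star)^2 .$$

Sum over the states of step $h$. Apply the hypothesis to $\rho$, and to the policy that follows $\rho$ before step $h$ and $\mu$ at step $h$. This bounds the sum by $4\kappa\varepsilon_0^2$. Each step thus contributes at most $2\beta\kappa+2\kappa\varepsilon_0^2/\beta=4\kappa\varepsilon_0$ to (7). ∎

## Appendix C. Proof of Theorem 2

We bound the terms of (7). Write $\hat p(x)=\hat\mu(a^\star|x)$.

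**Coverage.** First-order optimality of $\nu_1$ over the convex set of flows gives
$$\sum_x\tilde d^\rho(x)/\tilde d^{\nu_1}(x)\le HS. \tag{8}$$

**Error at one state.** The episodes for step $h$ are fresh, so Hoeffding's inequality gives $|\hat Q-Q^{\hat\pi}|\le b$. The index of $m(x)$ therefore lies in $[Q^{\hat\pi},Q^{\hat\pi}+2b]$. Every other index lies in $[Q^{\hat\pi}-2b,Q^{\hat\pi}]$.

If $m(x)=a^\star$, it follows that $\Delta(x)\le0$. Otherwise, $\Delta(x)\le2b(x,a^\star)+2b(x,m(x))$. Both of these actions have $\hat\mu$-probability at least $\hat p(x)$, and $d^{\nu_1}\ge\tilde d^{\nu_1}$. Lemma A.1 then gives
$$\Delta(x)\le\min\Big\{H,\ 8\iota\sqrt{\frac{H^3}{n\,\tilde d^{\nu_1}(x)\,\hat p(x)}}\Big\}. \tag{9}$$

**Weight of the states with $m(x)\neq a^\star$.** In case (a), call every state *typical*. In case (b), call $x$ typical if $N_{\rm off}\,d^\mu(x,a^\star)\ge100\iota$. The remaining states have $d^\star(x)\le100C^\star\iota/N_{\rm off}$, so they contribute at most $100C^\star H^2S\iota/N_{\rm off}$ to (7).

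At a typical state, $\hat p\ge2p/3$. This is trivial in case (a). In case (b), Lemma A.1 applied to the offline counts of $(x,a^\star)$ and $x$ gives $\hat p\ge(0.9/1.1)^2p$.

If in addition $m(x)\ne a^\star$, then $\hat p\le1/2$, so $p\le3/4$. By (2) and Lemma A.3(c),
$$d^\star(x)\le4\kappa\,p(x)\,d^\rho(x)\le6\kappa\,\hat p(x)\big(2\tilde d^\rho(x)+\xi\big).$$

**Conclusion.** Combining this with (9), the typical states contribute at most
$$96\,\kappa\iota\sqrt{\frac{H^3}n}\sum_x\frac{\tilde d^\rho(x)}{\sqrt{\tilde d^{\nu_1}(x)}}+6\kappa\xi H^2S .$$
By Cauchy–Schwarz, (8) and $\sum_x\tilde d^\rho(x)\le H$, the sum is at most $H\sqrt S$. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Lemma 2

Let $I_x=\{0\}\cup\{a:0<\mu(a|x)<1\}$. For a nonnegative array $t=(t_j(x))_{j\in I_x}$, put $T(x)=\sum_jt_j(x)$, and set $t_a(x)=0$ for actions outside $I_x$. Define
$$y_t(x,a)=\mu(a|x)\,\big(T(x)-t_a(x)\big).$$
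The coordinate $t_0$ weights $\mu(\cdot|x)$, and $t_a$ weights $\mu(\cdot|x)$ with action $a$ deleted. The arrays for which $y_t$ is a flow of $\tilde P$ form a compact polytope. Their flows are exactly $\{\tilde d^\pi:\pi\in\Pi_\mu\}$, and all of these vanish outside $\mathcal X_\mu=\{x:\tilde d^\mu(x)>0\}$.

Let $t$ maximize, over this polytope, the second-order cone barrier
$$\sum_{x\in\mathcal X_\mu}\log F_x(t),\qquad F_x(t)=T(x)^2-\sum_{a\in[A]}t_a(x)^2 .$$
Let $\nu_2$ generate $y_t$, with $\nu_2=\mu$ outside $\mathcal X_\mu$. The objective is finite at the array with $t_0=\tilde d^\mu$ and all other coordinates zero. Hence at the maximizer $F_x>0$, and so $T>t_a$ for every action $a$.

Each $F_x$ is homogeneous of degree two. For every feasible $t'$, first-order optimality therefore gives
$$\sum_{x\in\mathcal X_\mu}\frac{t'(x)\cdot\nabla F_x(t)}{F_x(t)}\le\sum_{x\in\mathcal X_\mu}\frac{t(x)\cdot\nabla F_x(t)}{F_x(t)}\le2HS. \tag{10}$$

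Fix $x\in\mathcal X_\mu$. We have $\partial_0F_x=2T$, and $\partial_jF_x=2(T-t_j)$ for $j\ne0$. For distinct actions $a$ and $j$,
$$2(T-t_a)(T-t_j)=T^2-t_a^2-t_j^2+(T-t_a-t_j)^2\ge F_x .$$
The same identity with $t_j$ replaced by $0$ gives $2T(T-t_a)\ge F_x$. Thus $1/(T-t_a)\le\partial_jF_x/F_x$ for every $j\in I_x\setminus\{a\}$. Whenever $\mu(a|x)>0$, it follows that
$$\frac{y_{t'}(x,a)}{y_t(x,a)}=\frac{\sum_{j\ne a}t'_j}{T-t_a}\le\frac{t'(x)\cdot\nabla F_x(t)}{F_x(t)} .$$
Maximize over $a$, sum over $x$, and apply (10). ∎

### D.2 Some lemmas

Let $g(z)=\overline V(x)-r(z)-P\overline V(z)$. Telescoping shows that every policy satisfies
$$J(\pi)=\overline V(x_1)-\langle d^\pi,g\rangle. \tag{11}$$

**Lemma D.1 (Reference values).** Every pair $(x,a^\star)$ is allowed. We have $g\ge0$ everywhere, and $g(z)\le L\omega(x)$ on allowed pairs.

*Proof.* By induction, $0\le\underline V\le\overline V\le H-h+1$ at step $h$. Since $\tilde P\le P$, we have $\underline Q\le r+P\underline V$ and $\overline Q\ge r+P\overline V$. Hence $g\ge0$ and $\underline Q\le Q^\star\le\overline Q$. In particular, $\overline Q(x,a^\star)\ge V^\star(x)\ge\underline V(x)$.

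The width $W=\overline Q-\underline Q$ satisfies $W\le H\gamma+P\max_aW$. Unrolling this inequality and using Lemma A.3(b) gives, for some continuation from $z$,
$$W(z)\le L\sum_{x'}\Pr(\text{visit }x'\mid z)\,\omega(x'),$$
where the sum is over $x$ and later states. By (5), each summand is at most $\sqrt{\Pr(\text{visit }x'\mid z)}\,\omega(x')\le\omega(x)$. Thus $W(z)\le L\omega(x)$.

Finally, if $z$ is allowed, then
$$g(z)\le\overline V(x)-\underline Q(z)\le\big(\overline V(x)-\underline V(x)\big)+W(z)\le L\omega(x).\qquad∎$$

**Lemma D.2 (Total variance).** Let $\sigma^2(z)$ be the variance of $\overline V$ under $P(\cdot|z)$. Then $\sigma^2\le\tilde\sigma^2$, and $\langle\tilde d^\pi,\tilde\sigma^2\rangle\le2H^2$ for every $\pi$.

*Proof.* Variance is the minimum mean squared deviation from a constant. Since $\tilde P\le P$, this gives $\sigma^2\le\tilde\sigma^2\le\sigma^2+H^2\gamma$. The quantity $\langle\tilde d^\pi,\gamma\rangle$ is the total mass lost under $\tilde P$, so it is at most $1$.

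As $g\ge0$, we have $0\le P\overline V(z)\le\overline V(x)\le H$. Telescoping twice gives
$$\langle d^\pi,\sigma^2\rangle=\sum_zd^\pi(z)\big[\overline V(x)^2-(P\overline V(z))^2\big]-\overline V(x_1)^2\le2H\overline V(x_1)-\overline V(x_1)^2\le H^2 .$$
The claim follows from $\tilde d^\pi\le d^\pi$. ∎

**Lemma D.3 (The uncertainty norm).**

(a) $|\langle v,\hat g-g\rangle|\le\|v\|$ for every $v$.

(b) $\|v\|\le L\sum_z|v(z)|\,\omega(x)$ for every $v$.

(c) $\|\tilde d^\pi\|\le6\iota\sqrt{H^3S/n}+L/n$ for every $\pi\in\Pi_\mu$.

*Proof.* (a) Fix $x$ at step $h$ and an admissible $\alpha$. Condition on Explore and on the step-$h$ pairs of the fresh episodes. The next states are then independent.

The visited actions contribute to $\sum_a\alpha(a)(\hat g-g)(x,a)$ a sum of independent centered variables. Their total variance is at most $\sum_a\alpha(a)^2\tilde\sigma^2/N'_+$. Each is bounded by the largest value of $H\alpha(a)/N'(x,a)$ over visited actions. An unvisited action contributes at most $H\alpha(a)$. Bernstein's inequality bounds the absolute value of the total by $b(x,\alpha)$. Hence $\hat g-g$ lies in the symmetric set $\mathcal E$.

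(b) The fresh data contain $n$ episodes of $\nu_0$, so $n\bar d(x)\le\Lambda N'_+(z)$ as in Lemma A.3(a). The point-mass constraints then give $|\zeta(z)|\le L\omega(x)$ for all $\zeta\in\mathcal E$.

(c) Each state occurs at most once per episode. So $\tilde d^\pi$ is a convex combination of flows of policies that use a single element of $\mathcal B_x$ at each state. By convexity of the norm, it suffices to treat such policies.

Let $R_x=\max_a\tilde d^\pi(x,a)/N'_+(x,a)$. Lemma A.1 gives $n\tilde d^{\nu_2}\le nd^{\nu_2}\le4\iota N'_+$, so Lemma 2 gives $\sum_xR_x\le8HS\iota/n$. Now
$$\|\tilde d^\pi\|\le\sum_x\tilde d^\pi(x)\,b(x,\pi(\cdot|x))\le\sum_x\sqrt{2\iota R_x\sum_a\tilde d^\pi(x,a)\tilde\sigma^2(x,a)}+HA\iota\sum_xR_x .$$
By Cauchy–Schwarz and Lemma D.2, the first sum is at most $\sqrt{32}\,\iota\sqrt{H^3S/n}$. The second term is at most $L/n$. ∎

### D.3 Proof of Theorem 3

**The optimal policy is close to the center.** By (1),
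$$\tilde d^\star-\tilde d^\mu=\kappa(\tilde d^\mu-\tilde d^\rho)+\kappa(D^\mu-D^\rho)+(D^\mu-D^\star).$$
By (2), $\phi^\mu(x)\le d^\star(x)(1-p(x))\le\kappa\bar d(x)$, so $\Phi(\mu)\le HS\kappa$. Both $\mu$ and $\rho$ lie in $\Pi_\mu$. Lemma D.3(b,c), the bounds (6) and $\kappa\le1$ give
$$\|\tilde d^\star-\tilde d^\mu\|\le12\kappa\iota\sqrt{H^3S/n}+L\sqrt\kappa/n. \tag{12}$$

**Comparison in the model.** We claim that $(\tilde d^\star,\kappa)$ is feasible in (4). It uses only allowed pairs, by Lemma D.1. If $\tilde d^\star(x)>0$ and $m(x)\ne a^\star$, then $p(x)\le1/2$. In that case (2) and Lemma A.3(a) give
$$\tilde d^\star(x)\le d^\star(x)\le\kappa\bar d(x)\le\kappa\Lambda N(x)/n .$$

Optimality of $(\hat y,\hat\lambda)$ therefore implies
$$\langle\hat y-\tilde d^\star,\hat g\rangle\le\|\tilde d^\star-\tilde d^\mu\|-\|\hat y-\tilde d^\mu\|+(\kappa-\hat\lambda)/\sqrt n .$$
By Lemma D.3(a), replacing $\hat g$ with $g$ costs at most $\|\hat y-\tilde d^\mu\|+\|\tilde d^\star-\tilde d^\mu\|$. Hence
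$$\langle\hat y-\tilde d^\star,g\rangle\le2\|\tilde d^\star-\tilde d^\mu\|+(\kappa-\hat\lambda)/\sqrt n. \tag{13}$$

**The output rarely disagrees with $\pi_\star$.** If $m(x)\ne a^\star$, then $\phi^{\hat\pi}(x)\le d^\star(x)\le\kappa\bar d(x)$.

If $m(x)=a^\star$, then $m(x)$ is allowed. So $\hat\pi$ can disagree at $x$ only along a path on which every transition has $\tilde P>0$. In particular, $x$ must be reachable under $\tilde P$. By Lemma A.3(b), the true probability of such a path is at most $e$ times its weight under $\tilde P$. The constraint in (4) and Lemma A.3(a) then give
$$\phi^{\hat\pi}(x)\le e\sum_{a\ne m(x)}\hat y(x,a)\le2e\Lambda\hat\lambda\,\bar d(x).$$
Together, the two cases give $\Phi(\hat\pi)\le L(\kappa+\hat\lambda)$.

**Transfer to the true MDP.** Under $\tilde P$, the output policy never switches to its fallback, so $\tilde d^{\hat\pi}=\hat y$. By (11),
$$J^\star-J(\hat\pi)=\langle\hat y-\tilde d^\star,g\rangle+\langle D^{\hat\pi}-D^\star,g\rangle .$$
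Both policies use only allowed pairs. By Lemma D.1 and (6), the last term is at most $L\sqrt{\kappa+\hat\lambda}/n$. Combining this with (12) and (13),
$$J^\star-J(\hat\pi)\le24\kappa\iota\sqrt{\frac{H^3S}n}+\frac{\kappa-\hat\lambda}{\sqrt n}+\frac{L\sqrt{\kappa+\hat\lambda}}n .$$
By the AM–GM inequality, the last term is at most $(\kappa+\hat\lambda)/\sqrt n+L^2/(4n^{3/2})$. The terms in $\hat\lambda$ cancel, which proves the theorem. ∎

## Appendix E. Proof of Theorem 4

**Construction of hard instances.** Let
$$K=\lfloor H/6\rfloor,\qquad S'=\lfloor(S-4)/2\rfloor,\qquad U=KS',\qquad G=H-3K-2 .$$
Then $K\ge H/12$, $S'\ge S/7$ and $G\ge H/6$.

Actions other than $1$ and $2$ duplicate action $1$ and have $\mu$-probability zero. There are two absorbing states, *good* and *bad*. The good state pays reward $1$ in each of the last $G$ steps, and there are no other rewards.

For each $k=(i,j)\in[S']\times[K]$ there is a *fork* $u_k$ at step $K+2j+1$. At $u_k$, action $a\in\{1,2\}$ leads to a *gate* $v_k^a$, and $\mu$ is uniform on these two actions. To *exit* at a gate means to toss a coin that leads to good or bad. Instances are indexed by $\theta\in\{1,2\}^U$, and $\tau>0$ is a bias chosen below.

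Two of the transitions below *deliver* the agent to a prescribed distribution on states of later steps. Each is implemented by a chain with one state per step. Actions have no effect on the chain, and it releases the required mass at each step. Every step then has at most $2S'+4\le S$ states. Wherever actions have no effect, both $\mu$ and $\pi_\star$ play action $1$.

At $x_1$, the policy $\mu$ plays action $1$ with probability $1/C^\star$ and action $2$ with probability $\kappa/C^\star$. Action $1$ delivers total mass at most $1/4$ to the states listed below, and the rest to the good state.

*Family I.* Let $q=\kappa/(4U)$ and $\tau\le1/8$.

- Action $1$ at $x_1$ delivers mass $q$ to each fork.
- Action $2$ at $x_1$ delivers the agent to a uniformly random fork.
- At $v_k^a$, every action exits, with success probability $\frac12-2\tau+\tau\mathbf 1\{a=\theta_k\}$.

*Family II.* This family is used when $\kappa K\le1/4$. Let $q=\kappa/(5S')$ and $\tau\le1/(8K)$.

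- For each $k$, action $1$ at $x_1$ delivers mass $q$ to $u_k$, mass $q$ to $v_k^{\theta_k}$, and mass $3q$ to the other gate. The total is $5qU=\kappa K$.
- Action $2$ at $x_1$ delivers the agent to $u_{(i,1)}$, with $i$ uniform.
- At $v_k^a$ with $k=(i,j)$, action $1$ exits, with success probability $\frac12-2j\tau+\tau\mathbf 1\{a=\theta_k\}$. Action $2$ continues to $u_{(i,j+1)}$, or to bad if $j=K$. The policy $\mu$ is uniform on these two actions.

Within each family, $\mu$ does not depend on $\theta$. The optimal policy exits at every gate. It plays $\theta_k$ at $u_k$, where the action gap is $\tau G$. It plays action $1$ at $x_1$, where the gap is at least $3G/4-G/2=G/4$.

**The reference policy satisfies concentrability.** Let $f=C^\star d^\mu$. We check $f\ge d^\star$ step by step. This inequality is preserved by transitions, and at states where $\mu$ and $\pi_\star$ coincide. At $x_1$, the flow $f$ assigns $1$ to action $1$ and $\kappa$ to action $2$.

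In Family I, $f(u_k)=q+\kappa/U=5q$. Each action there has $f=5q/2$, while $d^\star(u_k)=q$.

In Family II, we show by induction on $j$ that $u_{(i,j)}$ receives $f$-mass $5q$ in addition to its direct delivery $q$. For $j=1$, this mass is $\kappa/S'=5q$. Given the claim at $u_k$, we obtain the following values.

| State | $f$ at the state | $f$ on each action | $d^\star$ |
|---|---|---|---|
| $u_k$ | $6q$ | $3q$ | $q$ |
| $v_k^{\theta_k}$ | $4q$ | $2q$ | $2q$ |
| other gate | $6q$ | $3q$ | $3q$ |

Thus $f\ge d^\star$ at these states. The mass that continues is $2q+3q=5q$, which completes the induction. All instances therefore lie in $\mathcal M_{C^\star}$.

**From wrong decisions to suboptimality.** Condition on the event that $\hat\pi$ plays action $1$ at $x_1$ and is delivered directly to $u_k$. Let $\psi_k(a)$ be the probability that it then moves to $v_k^a$, with $\psi_k=1/2$ if $\hat\pi$ never plays action $1$. This quantity depends only on $\hat\pi$, and not on the instance.

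Suboptimality equals the expected sum of action gaps. If $\hat\pi$ plays action $1$ at $x_1$ with probability $w$, then
$$J^\star-J(\hat\pi)\ge(1-w)\frac G4+w\,q\tau G\sum_k(1-\psi_k(\theta_k))\ge q\tau G\sum_k(1-\psi_k(\theta_k)), \tag{14}$$
where the last step uses $qU\tau\le1/4$.

**Information bound.** Let $\mathbb P_\theta$ be the law of the whole interaction, and let $\theta^k$ be $\theta$ with coordinate $k$ flipped. Let $T_k$ count the coin tosses at the two gates of $u_k$.

All these coins have success probability in $[1/4,1/2]$, so a shift by $\tau$ has KL divergence at most $6\tau^2$. In Family II, the flip also swaps the delivery masses $q$ and $3q$. This costs $2q\log3\le3q$ per episode. By the chain rule,
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^k})\le6\tau^2\,\mathbb E_\theta T_k+3qn\cdot\mathbf 1\{\text{Family II}\}.$$

Draw $\theta$ uniformly, and let $\bar T=\mathbb E\sum_kT_k$. Each episode has at most one toss, so $\bar T\le n$. Suppose that
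$$\bar T\le U/(24\tau^2),\qquad\text{and, in Family II, }\ n\le1/(12q). \tag{15}$$
Then the KL divergence, averaged over $k$ and $\theta$, is at most $1/2$. By Pinsker's and Jensen's inequalities, the averaged total variation distance is at most $1/2$.

Pairing $\theta$ with $\theta^k$, as in Assouad's lemma, gives
$$\mathbb E[1-\psi_k(\theta_k)]\ge\tfrac12\big(1-\mathbb E\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^k})\big).$$
By (14), the average suboptimality is at least $qU\tau G/4$.

**Proof of (a).** Take $\tau=32\varepsilon/(\kappa G)$ in Family I, and $\tau=40\varepsilon/(\kappa KG)$ in Family II. Both choices are admissible because $\varepsilon\le H\kappa/2000$. Both give $qU\tau G/4=2\varepsilon$. An $\varepsilon$-correct algorithm must therefore violate (15).

Family I yields
$$n\ge\bar T>U/(24\tau^2)=\Omega(H^3S\kappa^2/\varepsilon^2). \tag{16}$$
If $\kappa K\le1/4$, Family II yields $n=\Omega(\min\{H^5S\kappa^2/\varepsilon^2,\ S/\kappa\})$. If $\kappa K>1/4$, then $S/\kappa\le HS\le H^3S\kappa^2/\varepsilon^2$, and (16) already suffices.

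**Proof of (b).** In Family I, an episode of $\mu$ reaches a fork with probability at most $5\kappa/4$. An offline reduction therefore has $\bar T\le5\kappa n/4$, and (16) gives $n=\Omega(H^3S\kappa/\varepsilon^2)$.

For non-adaptive algorithms, we add a combination lock to Family I. It has $K_0=\lceil\log_2(1/\kappa)\rceil\le K$ states, at steps $2,\dots,K_0+1$.

- Action $2$ at $x_1$ now leads to the first lock state.
- At each lock state, one of the two actions *continues*. Which one is chosen uniformly and independently across lock states. The other action *stops* and tosses a fair coin between good and bad. The policy $\mu$ is uniform on the two.
- Continuing at the last lock state delivers the agent to a uniformly random fork.
- Action $1$ at $x_1$ additionally delivers mass $\kappa$ to each lock state. Its total is now $(K_0+\frac14)\kappa\le1/4$, because $\kappa\le1/32$.

Stopping is optimal, since every fork is worth less than $G/2$. By induction, each lock state has $f=2\kappa$ and $d^\star=\kappa$. The forks receive the same $f$-mass as before. Thus Assumption A and (14) still hold.

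For any fixed policy, the probability of reaching a fork, averaged over the lock, is at most
$$\max\Big\{2^{-K_0},\ \frac\kappa4+\kappa\sum_{l\ge1}2^{-l}\Big\}\le\frac{5\kappa}4 .$$
Now apply the information bound, averaging over the lock as well as over $\theta$. A non-adaptive algorithm again has $\bar T\le5\kappa n/4$, and (16) completes the proof. ∎
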